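# The Price of Eliminating the Irrational: Electing From an Intransitive Truth With Transitive Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Condorcet's model of voting, each voter observes the pairwise comparisons of a hidden ground truth with independent noise. Elkind and Shah allowed both the truth and the votes to contain cycles. They left aside the case where the truth may be cyclic but cyclic votes are discarded. We study how many votes are needed in that case to elect a good alternative, in the worst case over the truth.

Fix the noise level, let the number $m$ of alternatives be large and the error probability $\delta$ sufficiently small, and put $L=\ln(1/\delta)$. Electing a member of the true top cycle takes $\Theta(L)$ votes. Electing an uncovered alternative takes $\Theta(L)\cdot m^{1-\Theta(1/L)}$ votes. For eight standard refinements of the uncovered set, including the Copeland, Slater, Banks and bipartisan sets, it takes $2^{\Theta(m)}L$ votes. If cyclic votes are kept, $O(\log m+L)$ votes suffice for all of these tasks.

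## 1 INTRODUCTION

One view of voting, which goes back to Condorcet [18], treats votes as noisy measurements of an objective truth. In the standard model, a voter gets each pairwise comparison right with probability $p>1/2$, and starts again whenever the result contains a cycle. When the truth is a ranking, this is Mallows' model [13].

Elkind and Shah [8] argued that the truth itself may be cyclic, for instance when alternatives are compared on several criteria. They let both the truth and the votes be tournaments, and showed that the most likely winner can then be found in polynomial time. They also identified one unstudied combination: a cyclic truth with acyclic votes. They considered it unnatural, and very hard to analyze because the normalizing constant depends on the truth.

Yet this combination arises whenever the truth is cyclic and the ballot asks for a ranking. It therefore tests how far voting over intransitive domains extends to ordinary ballots. A cyclic truth need not have an alternative that beats all others, so we ask the rule to return a member of a given *tournament solution* of the truth.

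**Our Contribution:** We show that ten standard solutions fall into three regimes, given in Table 1. The lower bounds hold for all voting rules, including randomized rules that know the noise level and have unlimited computing power.

| Goal: elect a member of | Number of rankings needed |
|---|---|
| the top cycle | $\Theta(L)$ |
| the uncovered set | $\Theta(L)\cdot m^{1-\Theta(1/L)}$ |
| the Copeland, Markov, Slater, Banks, twice-uncovered, minimal covering, bipartisan, or tournament equilibrium set | $2^{\Theta(m)}L$ |

*Table 1: Worst-case bounds for fixed noise, large $m$, and sufficiently small error probability $\delta=e^{-L}$.*

Our main result is the middle row, where the confidence level enters the *exponent* of $m$. For every fixed small $\delta$, polynomially many votes are necessary and sublinearly many suffice. The exponent tends to $1$ as $\delta\to0$. The upper bound uses only the voters' first choices, whereas the lower bound applies to rules that read the full rankings.

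To handle the normalizing constant, we prove that, relative to its value for a transitive truth, it decays exponentially in the distance of the truth from transitivity.

## 2 RELATED WORK

Independent comparisons conditioned on transitivity form the Babington Smith model [2], from which Mallows [13] derived his. We study the case where all comparisons are equally reliable. Its normalizing constant is the Eulerian polynomial of a digraph, studied by Celano et al. [7].

For a transitive truth, Young [18] and Procaccia et al. [14] studied the most likely winner. Braverman and Mossel [4] and Caragiannis et al. [6] studied recovery of the true ranking, for which logarithmically many votes suffice.

Closest to our work are the papers of Elkind and Shah [8] and Azari Soufiani et al. [1]. The latter also apply their estimator for a cyclic truth to profiles of rankings. However, they normalize the likelihood over all tournaments, so it does not account for the discarded votes. We know of no published bounds on the number of votes needed to elect from a tournament solution in the conditioned model.

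Tournament solutions have been learned from independent noisy comparisons [15, 16] and computed from exact queries [12]. In those settings every pair can be observed directly. The obstacle here is different: transitivity can hide a comparison almost completely.

Our rule for the uncovered set is the inverse sampling procedure of Cacoullos and Sobel [5], whose stopping time is governed by the multi-collision birthday problem [17]. Our lower bounds use the classical testing arguments of Le Cam and Assouad [19].

## 3 PRELIMINARIES

Let $[k]=\{1,\dots,k\}$, and let $T$ be a tournament on a set $A$ of $m\ge2$ alternatives. We write $a\to b$ if $a$ beats $b$, and $\mathrm{in}(a)$ and $\mathrm{out}(a)$ for the degrees of $a$. An arc $a\to b$ is *backward* in a ranking $\sigma$ if $b$ is ranked above $a$, and *forward* otherwise. Let $d(\sigma,T)$ be the number of backward arcs, and let $\mathrm{fas}(T)=\min_\sigma d(\sigma,T)$.

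**Tournament solutions.** A solution $S$ assigns a nonempty set $S(T)\subseteq A$ to each tournament. We use the following solutions; see [3, 11].

- *The top cycle* TC is the smallest nonempty set whose members beat all nonmembers.
- *The uncovered set* UC consists of the alternatives that are not covered. Here $a$ *covers* $b$ if $a$ beats $b$ and everything that $b$ beats. The *twice-uncovered set* $\mathrm{UC}^2$ is the uncovered set of the subtournament on UC.
- *The Copeland set* CO consists of the alternatives of largest out-degree.
- *The Markov set* MA consists of the maximizers of the unique probability vector $\nu$ with $\mathrm{in}(a)\nu(a)=\sum_{b:a\to b}\nu(b)$ for all $a$.
- *The Slater set* SL consists of the top alternatives of the rankings that minimize $d(\sigma,T)$.
- *The Banks set* BA consists of the top alternatives of the inclusion-maximal transitive subtournaments.

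For the bipartisan set BP, the minimal covering set MC and the tournament equilibrium set TEQ, we need only the known inclusions [3, 11]
$$\mathrm{BP}\subseteq\mathrm{MC}\subseteq\mathrm{UC}^2,\qquad \mathrm{TEQ}\subseteq\mathrm{BA}.\tag{1}$$
All of these solutions are *Condorcet consistent*: if an alternative beats all others, it alone is selected.

## 4 MODEL

Fix $\varphi=(1-p)/p\in(0,1)$. Given the truth $T$, votes are independent rankings with distribution
$$\mu_T(\sigma)=\frac{\varphi^{d(\sigma,T)}}{Z(T)},\qquad Z(T)=\sum_\sigma\varphi^{d(\sigma,T)}.$$
Let $q_T(a)$ be the probability that $a$ is ranked first.

Let $N_S(m,\delta)$ be the least $n$ for which some rule, given $n$ votes, returns a member of $S(T)$ with probability at least $1-\delta$ for every $T$. Throughout, $0<\delta\le1/4$ and $L=\ln(1/\delta)$. The positive constants $c$ and $C$, and those in asymptotic notation, depend only on $\varphi$ and may change from line to line.

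If votes were not conditioned on transitivity, pairwise majorities over $O(\log m+L)$ votes would recover all of $T$, by Hoeffding's inequality.

**Notation.** Put $\langle k\rangle=1+\varphi+\dots+\varphi^{k-1}$. Conditioning on the first alternative gives
$$Z(T)=\sum_a\varphi^{\mathrm{in}(a)}Z(T-a).\tag{2}$$
In particular, a transitive tournament on $k$ alternatives has normalizing constant $Z_k=\langle1\rangle\cdots\langle k\rangle$. Define $z(T)=Z(T)/Z_{|T|}$.

Suppose that every member of $B\subseteq A$ beats every member of $A\setminus B$. A ranking consists of a ranking of each part and an interleaving pattern, and $d$ is the sum of three corresponding terms. These three components are therefore independent under $\mu_T$, and the pattern has the same law as when both parts are transitive. It also follows that
$$z(T)=z(T[B])\,z(T[A\setminus B]).\tag{3}$$

## 5 THE TOP CYCLE AND THE UNCOVERED SET

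We first show how the covering relation appears in the votes. The second part of the next lemma holds however many alternatives $a$ covers.

**Lemma 1.** *Let $B$ be the set of alternatives covered by $a$, and write $q=q_T$.*

1. *For each $b\in B$, a vote ranks $a$ above $b$ with probability at least $1/(1+\varphi)$, and $q(b)\le\varphi q(a)$.*
2. *For every $s\ge2$, we have $\sum_{b\in B}(q(b)/q(a))^s\le C\varphi^{s}$.*

*Proof.* For $b\in B$, let $D_b=\{v:a\to v\to b\}$. Every alternative outside $D_b\cup\{a,b\}$ compares with $a$ and $b$ in the same way. If $a$ is ranked above $b$, swapping them therefore increases $d$ by one plus twice the number of members of $D_b$ between them. This proves part 1.

Let $\mathbb E$ denote expectation conditioned on $a$ being first. Let $j_b$ be the number of members of $D_b$ ranked above $b$, and put $x_b=\varphi^{2j_b}$. The same swap gives $q(b)/q(a)=\varphi\,\mathbb E x_b$.

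Fix a $k$-element set $Q\subseteq B$. For a ranking $\sigma$ with $a$ first, obtain $\sigma^Q$ by reversing the order of $Q$ within the positions it occupies. We claim that
$$d(\sigma^Q,T)\le d(\sigma,T)+2\sum_{b\in Q}j_b(\sigma)-\binom k2.\tag{4}$$

Call an arc $v\to b$ *exceptional* if $b\in Q$ and $v\in D_b\setminus Q$. If all exceptional arcs were reversed, the members of $Q$ would compare identically with each outside alternative. Permuting them would then preserve the number of backward arcs between $Q$ and its complement. In $T$, that number therefore increases by at most $2f$, where $f$ counts the exceptional arcs that are forward in $\sigma$.

If $f'$ arcs inside $Q$ are forward in $\sigma$, the number of backward arcs inside $Q$ increases by $2f'-\binom k2$. Since $a$ beats all of $Q$, we have $f+f'=\sum_{b\in Q}j_b$. This proves (4).

The map $\sigma\mapsto\sigma^Q$ is a bijection on the rankings with $a$ first, so (4) gives
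$$\mathbb E\prod_{b\in Q}x_b\le\varphi^{\binom k2}.$$
Take any $K$ members of $B$, and let $X$ be the sum of their $x_b$. Since $0\le x_b\le1$, the sum of products over ordered $k$-tuples of distinct members is at least $\max(0,X-k+1)^k$. Jensen's inequality now yields
$$\mathbb EX\le k-1+K\varphi^{(k-1)/2}.$$
With $k=1+\lceil2\log_{1/\varphi}K\rceil$, this is at most $C\ln(2K)$.

Hence the $K$-th largest ratio $q(b)/q(a)$ is at most $C\ln(2K)/K$. These bounds are square-summable, which proves part 2 for $s=2$. The general case follows because every ratio is at most $\varphi$. □

### 5.1 THE TOP CYCLE

**Theorem 1.** $N_{\mathrm{TC}}(m,\delta)=\Theta(L)$.

*Proof.* For a transitive truth, the best alternative is first with probability $1/\langle m\rangle\ge1-\varphi$. By the observation on interleaving patterns, a vote therefore starts with a member of $\mathrm{TC}(T)$ with probability at least $1-\varphi$.

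Form a shortlist from the first choices of $O(L)$ votes. It meets the top cycle with probability at least $1-\delta/2$. Every member of the top cycle covers every nonmember. By Lemma 1 and Hoeffding's inequality, majorities over $O(L)$ fresh votes get all such pairs in the shortlist right with probability at least $1-\delta/2$. Return an alternative with the most majority wins within the shortlist.

For the lower bound, take two transitive truths that differ only in their top pair. Every profile has likelihood ratio at least $\varphi^n$, so $\delta\ge\varphi^n(1-\delta)$. □

In particular, a winner in the sense of Elkind and Shah is cheap to find whenever it exists.

### 5.2 THE UNCOVERED SET: UPPER BOUND

The *first-to-$k$ rule* reads the votes in order and elects the first alternative to collect $k$ first places. If none does, it elects an arbitrary alternative.

**Theorem 2.** *For every $T$ and $k\ge1$, the first-to-$k$ rule with $\lceil2e^3k\,m^{1-1/k}\rceil$ votes elects an uncovered alternative with probability at least $1-Ce^{-ck}$. Consequently,*
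$$N_{\mathrm{UC}}(m,\delta)\le CL\,m^{1-c/L}.$$

*Proof.* By enlarging $C$, we may assume that $k$ exceeds a suitable constant. Let an infinite sequence of votes arrive at the times of a Poisson process of rate one. The first-place counts are then independent Poisson processes with rates $q(a)$. Put $F(x)=\Pr[\mathrm{Poisson}(x)<k]$. The density of the event that $a$ wins at time $t$ is
$$g_a(t)=\frac{q(a)^kt^{k-1}e^{-q(a)t}}{(k-1)!}\prod_{v\ne a}F(q(v)t).$$

*The winner is uncovered.* Let $\beta=(1-\varphi)/\ln(1/\varphi)<1$, so that $1-r\le\beta\ln(1/r)$ for $0<r\le\varphi$. Fix $\alpha>1$ with $\gamma=1-\alpha\beta>0$, and put $t_0=\alpha k/\max_aq(a)$.

Suppose that $a$ covers $b$, and let $r=q(b)/q(a)\le\varphi$. Since $F$ is decreasing, for $t\le t_0$ we have
$$g_b(t)/g_a(t)\le r^ke^{(1-r)q(a)t}\le r^{\gamma k}.$$
Integrate over $t\le t_0$, sum over the $b$ covered by $a$ using Lemma 1, and then sum over $a$. A covered alternative wins by time $t_0$ with probability at most $C\varphi^{\gamma k}$. Nobody wins by then with probability at most $F(\alpha k)\le e^{-ck}$.

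*The winner appears early.* Put $t_1=e^3km^{1-1/k}$. If some $q(a)t_1\ge2k$, nobody wins by time $t_1$ with probability at most $F(2k)\le e^{-ck}$. Otherwise,
$$\sum_a\bigl(1-F(q(a)t_1)\bigr)\ge e^{-2k}(t_1/k)^k\sum_aq(a)^k\ge e^k,$$
because $\sum_aq(a)^k\ge m^{1-k}$. By independence, nobody wins by time $t_1$ with probability at most $\exp(-e^k)$.

Finally, more than $2t_1$ votes arrive by time $t_1$ with probability at most $e^{-ck}$. This proves the first statement. The second follows by taking $k=\lceil C'L\rceil$ for a large constant $C'$. □

### 5.3 THE UNCOVERED SET: LOWER BOUND

No rule improves on Theorem 2, apart from the values of the constants.

**Theorem 3.** *There is $\delta_0=\delta_0(\varphi)>0$ such that, for all $\delta\le\delta_0$ and $m\ge7$,*
$$N_{\mathrm{UC}}(m,\delta)\ge cL\,m^{1-C/L}.$$

We construct a family of truths in which any alternative might be covered, while a typical vote carries evidence about only a bounded number of alternatives. We begin with a general bound on the normalizing constant.

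**Lemma 2.** *There is $\psi=\psi(\varphi)\in(0,1)$ such that $z(T)\le\psi^{\mathrm{fas}(T)}$ for every tournament $T$.*

*Proof.* Choose $y\in(\varphi,1)$ so close to $\varphi$ that $\frac1{1-y}-\frac1{1-\varphi}\le(1-y)^2$, and put $\psi=\varphi/y$. We use induction on $m=|T|$, the case of one alternative being trivial. If some alternative beats all others, deleting it changes neither $\mathrm{fas}$ nor, by (3), $z$.

Otherwise $m\ge3$, and the $j$ smallest in-degrees sum to at least $\max\{j,\binom j2\}$, with equality for $j=m$. Thus the in-degree sequence is majorized by $(1,1,1,3,4,\dots,m-1)$. Convexity of $s\mapsto y^s$ gives
$$\sum_ay^{\mathrm{in}(a)}\le\sum_{i=0}^{m-1}y^i-(1-y)^2\le\langle m\rangle.$$
Since $\mathrm{fas}(T)\le\mathrm{in}(a)+\mathrm{fas}(T-a)$, Equation (2) and induction yield
$$z(T)\le\frac1{\langle m\rangle}\sum_ay^{\mathrm{in}(a)}\psi^{\mathrm{in}(a)+\mathrm{fas}(T-a)}\le\psi^{\mathrm{fas}(T)}.\qquad\square$$

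Let $m=2h+1$. The *carousel* $R$ is the regular tournament on $\mathbb Z_m$ in which $j\to j+t$ for $t=1,3,\dots,m-2$. A ranking *exposes* $j$ if it places $j$ between $j-1$ and $j+1$, in either order. Let $H(\sigma)$ be the number of alternatives exposed by $\sigma$.

**Lemma 3.** *For every $\lambda\ge1$, the expectation $\mathbb E_R\lambda^H$ under $\mu_R$ is bounded by a constant depending only on $\lambda$ and $\varphi$.*

*Proof.* Let $U$ be the set of the top $h$ alternatives. By regularity, exactly $h(h+1)/2$ arcs enter $U$, whatever $U$ is. Hence $\Pr[U]$ is proportional to $z(R[U])\,z(R[U^c])$.

This product equals $1$ for the $m$ translates of $U_0=\{2,4,\dots,2h\}$, for which both parts are transitive. Let $\tau(U)$ count the cyclic triangles lying inside $U$ or inside $U^c$. Each cyclic triangle has a backward arc in any ranking, and each arc lies in fewer than $m$ triangles. Lemma 2 therefore gives
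$$\Pr[U]\le\psi^{\tau(U)/m}/m.\tag{5}$$

*Encoding $U$ as a walk.* For $j\in\mathbb Z$, let $\chi_j=1$ if $j\bmod m\in U$, and $\chi_j=-1$ otherwise. Put
$$s_j=(-1)^j\chi_j,\qquad X_j=s_{j+1}+\dots+s_{j+m}.$$
The $X_j$ are odd, $X_{j+m}=-X_j$, and $X_j-X_{j-1}=-2s_j$. The out-degree minus the in-degree of $j$ within its own part is
$$g_j=\sum_{t=1}^{m-1}(-1)^{t+1}\frac{1+\chi_j\chi_{j+t}}2=-\frac{s_j(X_j+X_{j-1})}4.$$
Summing over $m$ consecutive indices gives $\sum g_j^2=(\sum X_j^2-m)/4$.

A tournament on $k$ vertices with degree differences $g_j$ has $(k^3-k)/24-\sum g_j^2/8$ cyclic triangles [9]. Thus $32\tau(U)+\sum X_j^2$ does not depend on $U$.

Choose $i\in[2m]$ with $X_{i-1}=-1$ and $X_i=1$. Such an index exists because $X$ has period $2m$ and takes both signs. Then $X_{i+2h}=1$ as well. For $0\le t\le2h$, put
$$W_t=|X_{i+t}|,\qquad V_t=1+2\min(t,2h-t).$$
We have $W_t\le V_t$. For $U_0$ we have $\tau=0$ and $X_j=m-2j$ for $0\le j<m$, so the numbers $|X_j|$ are a rearrangement of the $V_t$. Consequently, for every $U$,
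$$32\tau(U)=\sum_{t=0}^{2h}(V_t^2-W_t^2).\tag{6}$$

Walk from each end toward the middle, and record the steps that do not move away from zero:
$$P=\{u\in[h]:W_u\le W_{u-1}\},\qquad P'=\{u\in[h]:W_{2h-u}\le W_{2h-u+1}\}.$$
The triple $(i,P,P')$ determines $X$, and hence $U$.

Put $\|P\|=\sum_{u\in P}(h+1-u)$. For $t\le h$ we have $V_t-W_t\ge2|P\cap[t]|$, so
$$\sum_{t=0}^h(V_t^2-W_t^2)\ge2\sum_{u\in P}\sum_{t=u}^h(2t+1)=2\sum_{u\in P}\bigl((h+1)^2-u^2\bigr)\ge m\|P\|.$$
The same argument applies to $P'$. All terms in (6) are nonnegative, so
$$\tau(U)/m\ge(\|P\|+\|P'\|)/64.\tag{7}$$

*Counting exposed alternatives.* If $j$ is exposed, it lies in the same part as $j-1$ or $j+1$. Moreover, $\chi_j=\chi_{j+1}$ exactly when $X$ changes direction at $j$. Among the indices $i,\dots,i+2h$, every change of direction is at $i$, $i+h$ or $i+2h$, or is adjacent to a recorded step. Hence $H\le4|P|+4|P'|+6$.

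Summing over $(i,P,P')$ and using (5) and (7), we obtain
$$\mathbb E_R\lambda^H\le2\lambda^6\prod_{u\ge1}\bigl(1+\lambda^4\psi^{u/64}\bigr)^2<\infty.\qquad\square$$

*Proof of Theorem 3.* Adding an alternative that loses to all others leaves the uncovered set unchanged. Votes for the larger tournament can be simulated by inserting the new alternative at an independent random position. Thus $N_{\mathrm{UC}}$ is nondecreasing in $m$, and we may assume that $m$ is odd.

*The family of truths.* To *switch* $j$ in $R$ is to reverse the arcs $j-1\to j$ and $j\to j+1$. This changes $d(\sigma,\cdot)$ by $\pm2$ if $\sigma$ exposes $j$, and otherwise leaves it unchanged.

In $R$, the alternative $j+1$ beats $j-1$, and the two compare identically with every other alternative except $j$. After the switch, $j+1$ therefore covers $j-1$. Switches at cyclic distance at least three from $j$ do not affect this.

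For $\xi\in\{0,1\}^{\mathbb Z_m}$, obtain $T_\xi$ by switching every $j$ with $(\xi_{j-2},\xi_{j-1},\xi_j)=(0,0,1)$. These indices are at least three apart. Write $\mu_\xi$ for the resulting distribution of votes, and also of profiles.

We have $|d(\sigma,T_\xi)-d(\sigma,R)|\le2H(\sigma)$. By Jensen's inequality and Lemma 3,
$$Z(T_\xi)/Z(R)\ge\mathbb E_R\varphi^{2H}\ge1/\mathbb E_R\varphi^{-2H}\ge c.$$
The rotational symmetry of $R$ and Lemma 3 then give, for all $\xi$ and $j$,
$$\mu_\xi(j\text{ is exposed})\le C\,\mathbb E_R\bigl[\mathbf 1_{\{j\text{ exposed}\}}\varphi^{-2H}\bigr]=\frac Cm\,\mathbb E_R\bigl[H\varphi^{-2H}\bigr]\le\frac{C'}m.\tag{8}$$

*Covering a chosen alternative.* Obtain $\xi^j$ from $\xi$ by overwriting $(\xi_{j-2},\xi_{j-1},\xi_j)$ with $(0,0,1)$. This affects only the switches at $j-2,\dots,j+2$. Say that a vote *touches* $j$ if it exposes one of these five alternatives. By (8), this has probability at most $C_0/m$ for a constant $C_0$.

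The distances from a vote to $T_\xi$ and $T_{\xi^j}$ differ by at most $10$, and are equal unless the vote touches $j$. In particular, $Z(T_{\xi^j})/Z(T_\xi)\le1+\varphi^{-10}C_0/m$. If $n_j$ of the $n$ votes in a profile $\pi$ touch $j$, it follows that
$$\mu_{\xi^j}(\pi)\ge e^{-Cn/m}\varphi^{10n_j}\mu_\xi(\pi).\tag{9}$$

Let $k\ge1$ be an integer, and suppose that $n\le km^{1-1/k}/(2eC_0)$. Call $\pi$ *spread* if $n_j<k$ for all $j$. Under every $\mu_\xi$, a profile fails to be spread with probability at most
$$m\binom nk(C_0/m)^k\le2^{-k}\le1/2.$$
For spread profiles, (9) gives $\mu_{\xi^j}(\pi)\ge e^{-C_1k}\mu_\xi(\pi)$ for a constant $C_1$.

*The error probability.* Suppose that a deterministic rule elects $v$ on a spread profile $\pi$. Then $v$ is covered in $T_{\xi^{v+1}}$ for every $\xi$. The map $\xi\mapsto\xi^{v+1}$ is eight-to-one, so
$$\sum_{\xi:\,v\notin\mathrm{UC}(T_\xi)}\mu_\xi(\pi)\ge\frac{e^{-C_1k}}8\sum_\xi\mu_\xi(\pi).$$
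Summing over spread profiles shows that the error probability for uniformly random $\xi$ is at least $e^{-C_1k}/16$. By averaging, this also holds for randomized rules.

Take $k=\lfloor L/(2C_1)\rfloor$. For sufficiently small $\delta$, we have $k\ge L/(4C_1)$, and the error is at least $\sqrt\delta/16>\delta$. Thus $N_{\mathrm{UC}}(m,\delta)>km^{1-1/k}/(2eC_0)$, as required. □

## 6 REFINEMENTS OF THE UNCOVERED SET

We now show that exponentially many votes are necessary for the remaining solutions. We first record that they are sufficient.

**Lemma 4.** *Every solution $S$ satisfies $N_S(m,\delta)\le C\varphi^{-m}(L+\ln m)/m$.*

*Proof.* Fix an arc $a\to b$, and condition on the order of the other alternatives, which has $m-1$ gaps. Let $u(i)$ be proportional to $\varphi$ raised to the number of backward arcs created by inserting $a$ alone into gap $i$, with $\sum_i u(i)=1$. Define $v(i)$ likewise for $b$. The conditional probability that $a$ and $b$ are adjacent is at least $s=\sum_iu(i)v(i)$.

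For every $i$ between $j$ and $k$, inclusive, we have $u(i)v(i)\ge\varphi^{|j-k|}u(j)v(k)$. Therefore
$$1=\sum_{j,k}u(j)v(k)\le s\sum_{j,k}\frac{\varphi^{-|j-k|}}{|j-k|+1}\le\frac{Cs\,\varphi^{-m}}m.$$

Score a vote $Y=1$ if $a$ is immediately above $b$, $Y=-1$ if $b$ is immediately above $a$, and $Y=0$ otherwise. The first two cases have probabilities $\theta$ and $\varphi\theta$, where $\theta\ge cm\varphi^m$. The total score of $n$ votes is nonpositive with probability at most
$$\bigl(\mathbb E\varphi^{Y/2}\bigr)^n=\bigl(1-\theta(1-\sqrt\varphi)^2\bigr)^n.$$
By a union bound, the stated number of votes reveals every arc with probability at least $1-\delta$. □

### 6.1 DISGUISING A LOSER

Our lower bounds make an alternative outside $S(T)$ look as if it beats all others.

**Lemma 5.** *Let $S$ be Condorcet consistent. Suppose that $x\notin S(T)$ loses exactly to $y_1,\dots,y_k$, and put $G=T-x$. If*
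$$\frac{m\varphi^{-2k}}{1-\varphi}\sum_{i=1}^kq_G(y_i)\le\varepsilon\le\frac12,$$
*then $N_S(m,\delta)\ge L/(4\varepsilon)$.*

*Proof.* Suppose that a ranking has $y\in\{y_1,\dots,y_k\}$ in position $i$ and $x$ in position $j>i$. Move $x$ to the first position and then $y$ to the second. This increases $d$ by at most $2k-(j-i)$. The new ranking and $(i,j)$ determine the old one.

Given that $x$ is first, the rest of the vote has law $\mu_G$. Summing over $(i,j)$ and $y$, we find that the event $E$ that $x$ is above all of $y_1,\dots,y_k$ has probability at least $1-\varepsilon$.

Obtain $T'$ by reversing the $k$ arcs into $x$, so that $S(T')=\{x\}$. We have $d(\sigma,T')\ge d(\sigma,T)-k$, with equality on $E$. Hence $\mu_{T'}\ge\mu_T$ pointwise on $E$.

Since $S(T)$ and $S(T')$ are disjoint, the two error probabilities of any rule sum to at least $(1-\varepsilon)^n\ge e^{-2\varepsilon n}$. Thus $2\varepsilon n\ge\ln(1/(2\delta))\ge L/2$. □

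**Theorem 4.** *For all sufficiently large $m$, we have $N_S(m,\delta)\ge cL\,\varphi^{-\alpha m}/m$, where*

- *$\alpha=1$ for $S\in\{\mathrm{CO},\mathrm{MA}\}$;*
- *$\alpha=1/3$ for $S\in\{\mathrm{UC}^2,\mathrm{MC},\mathrm{BP}\}$;*
- *$\alpha=1/9$ for $S\in\{\mathrm{BA},\mathrm{TEQ}\}$.*

*Proof.* By (1), it suffices to treat CO, MA, $\mathrm{UC}^2$ and BA. In each case we construct $G$ and add an alternative $x\notin S(T)$ that loses to a bounded number of alternatives $y$, each with $q_G(y)\le C\varphi^{\alpha m}$. Lemma 5 then applies. Moving $y$ from first to last shows that
$$q_G(y)\le\varphi^{\mathrm{in}_G(y)-\mathrm{out}_G(y)}.\tag{10}$$

*Copeland and Markov.* Let $G$ be transitive with top alternative $u$, and let $x$ lose exactly to the last three alternatives. By (10), each of these has $q_G(y)\le\varphi^{m-6}$.

Since $u$ loses only to $x$, we have $x\notin\mathrm{CO}(T)$. The Markov equations give $3\nu(x)\le1-\nu(x)$ and $\nu(u)=1-\nu(u)-\nu(x)$. Thus $\nu(x)\le1/4<3/8\le\nu(u)$, and $x\notin\mathrm{MA}(T)$.

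*The twice-uncovered set.* Put $r=\lfloor m/3\rfloor$. Let $G$ consist of transitive blocks $B_1$ and $B_2$ of sizes $r$ and $m-3-r$, and two alternatives $y,y'$, with
$$B_1\to B_2,\quad B_1\to y'\to B_2,\quad B_2\to y\to B_1,\quad y'\to y.$$
Let $x$ lose exactly to $y$ and $y'$. In $T$, the top alternative $u$ of $B_1$ covers the rest of $B_1$, and $y'$ covers all of $B_2$. The alternative $y$ reaches every other in at most two steps, so it is uncovered. Hence $y\in\mathrm{UC}(T)\subseteq\{x,u,y,y'\}$, and $y$ covers $x$ within $\mathrm{UC}(T)$.

By (10), $q_G(y)\le\varphi^{r-2}$. If the arc $y'\to y$ is reversed in $G$, then $B_1$ followed by $y'$ becomes a chain of coverings. By Lemma 1, $y'$ is then first with probability at most $\varphi^r$. Reversing one arc changes probabilities by a factor of at most $\varphi^{-2}$, so $q_G(y')\le\varphi^{r-2}$.

*Banks.* This construction is in the spirit of known examples separating the Banks set from other solutions [10, 11]. Arrange three cyclic triangles so that each beats the next, cyclically. A transitive subset of these nine vertices has at most four members. Replace the vertices by classes of nearly equal size, with $m-127$ alternatives in total.

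For each of the $126$ sets $Q$ of four classes, add an alternative $y_Q$ that beats those classes and loses to the other five. Orient the remaining arcs of $G$ arbitrarily, and let $x$ lose exactly to the $y_Q$.

A transitive set headed by $x$ contains no $y_Q$ and meets at most four classes, so some $y_Q$ extends it. Hence $x\notin\mathrm{BA}(T)$. By (10), $q_G(y_Q)\le C\varphi^{m/9}$. □

For large $m$ and $\delta\le1/m$, Lemma 4 and Theorem 4 determine the Copeland and Markov cases up to a constant factor: both take $\Theta(L\varphi^{-m}/m)$ votes.

### 6.2 THE SLATER SET

Slater winners head the most probable votes, so one might expect them to be easy to find. However, an optimal ranking can be outweighed by exponentially many other rankings with a different top alternative.

**Theorem 5.** *For all sufficiently large $m$, some tournament $G$ on $m-1$ alternatives has a Slater winner $y$ with $q_G(y)\le e^{-cm}$. Consequently, $N_{\mathrm{SL}}(m,\delta)\ge e^{c'm}L$ for a constant $c'>0$.*

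*Proof.* For the consequence, add an alternative $x$ that loses only to $y$. Inserting $x$ just after $y$ in an optimal ranking headed by $y$ gives $\mathrm{fas}(G)$ backward arcs. Any ranking headed by $x$ has more. Thus $x$ is not a Slater winner, and Lemma 5 applies.

*A gadget.* Let $K$ consist of a transitive tournament on $1,\dots,2\ell$, in that order, and an alternative $s$ that beats the odd numbers and loses to the even ones. Put $\zeta=z(K)$.

For $0\le t\le\ell$, the rankings that place exactly $[2t]$ above $s$ have total weight $\varphi^\ell Z_{2t}Z_{2\ell-2t}$. With $\kappa=\prod_{i\ge1}(1-\varphi^i)>0$, we have $\kappa\le(1-\varphi)^jZ_j\le1$ for all $j\ge0$. Therefore
$$\zeta\ge(\ell+1)\kappa^2(1-\varphi)\varphi^\ell.$$
Fix $\ell$ so large that $\rho=\varphi+\varphi^\ell/\zeta<1$.

*The tournament.* Let $\eta>0$ be a constant that is sufficiently small in terms of $\ell$. Write $m-1=M+w$, with $M$ even and $w=\eta M+O(1)$. There are *ordinary* alternatives $1,\dots,M$ and *special* alternatives $s_1,\dots,s_w$.

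Let $K_i$ be a copy of $K$ on $\{2\ell(i-1)+1,\dots,2\ell i\}\cup\{s_i\}$. In the tournament $G_0$, each item of the list
$$K_1,\ \dots,\ K_w,\ 2\ell w+1,\ \dots,\ M$$
beats all later items. By (3), $z(G_0)=\zeta^w$.

Put $r_0=\lfloor M/8\rfloor$ and $y=2r_0+1$. For $i\in[w]$, put $r_i=M/2-\ell i$, and let $r=\sum_{i=0}^wr_i$. We may assume that $2\ell w<r_0$. Obtain $G$ from $G_0$ by reversing the arcs between $y$ and $[r_0]$, and the arcs between each $s_i$ and the last $r_i$ ordinary alternatives. Only $r$ arcs are reversed, so
$$Z(G)\ge\varphi^r\zeta^wZ_{m-1}.\tag{11}$$

*The alternative $y$ is a Slater winner.* Consider the following cyclic triangles:

- $s_i\to2t-1\to2t\to s_i$ inside $K_i$;
- $s_i\to u\to u+r_i\to s_i$ for $2\ell i<u\le2\ell i+r_i$;
- $y\to u\to u+r_0\to y$ for $u\in[r_0]$.

They are arc-disjoint. Indeed, no arc at a special alternative is repeated. The ordinary arcs of the first kind have length one and avoid $y$. Those of the second kind end above $M/2$, and their length determines $i$. Those of the third kind lie within $[y]$, and either have length $r_0$ or meet $y$.

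Hence $\mathrm{fas}(G)\ge r+\ell w$. Equality is attained by ranking $y$ first, then the other ordinary alternatives in order, and then $s_1,\dots,s_w$.

*Typical votes.* Call a ranking *tidy* if each ordinary $v\ne y$ is within $M/100$ of position $v$, and each special alternative is in the first or last $M/100$ positions. We claim that a vote is tidy with probability at least $1-e^{-cm}$.

Let $I$ count the pairs of ordinary alternatives ranked against their numerical order. We have $d(\sigma,G)\ge I-M$ and $\mathrm{fas}(G)\le(w+1)M$. Thus $I>2\eta M^2$ has probability at most $m!\,\varphi^{\eta M^2-O(M)}$.

Suppose that $I\le2\eta M^2$. For every $g$, the top $g$ ordinary alternatives include at most $\sqrt{2\eta}\,M$ numbers outside $[g]$, since $D$ such numbers force $D^2$ inverted pairs. Remove an alternative $v\ne y$, reinsert it at any position $t$, and put $g=\min(t,M)$. The number of backward arcs at $v$ is then
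$$|g-v|\quad\text{if $v$ is ordinary},\qquad M/2+\min(g,M-g)\quad\text{if $v$ is special},$$
up to an error $O(\ell\sqrt\eta\,M)$ with an absolute implied constant. For special $v$, this uses the fact that $v$ beats the first half of the ordinary alternatives and loses to the second half, with at most $3\ell w$ exceptions.

If tidiness fails at $v$, move $v$ to position $v$ when it is ordinary, and to the top when it is special. For small $\eta$, this lowers $d$ by at least $M/200$. Each resulting ranking has at most $m^2$ preimages, so these failures have probability at most $m^2\varphi^{M/200}$. This proves the claim.

*The alternative $y$ is rarely first.* Let $\sigma$ be tidy with $y$ first, and let $J\subseteq[w]$ index the special alternatives near the bottom. Obtain $G_J$ from $G_0$ by moving $y$ to the front of the list, and the $s_i$ with $i\in J$ to its end, in order. By (3), $z(G_J)=\zeta^{w-|J|}$.

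The arcs of $G$ that are reversed in $G_J$ are:

- the $r_0+w$ arcs into $y$;
- for $i\notin J$, the $r_i$ arcs into $s_i$ from the last ordinary alternatives;
- for $i\in J$, the $\ell+r_i-1$ arcs from $s_i$ to ordinary alternatives other than $y$;
- the arcs $s_i\to s_j$ with $i\in J$ and $j\notin J$.

All of these are backward in $\sigma$, because $\sigma$ is tidy and starts with $y$. Therefore
$$d(\sigma,G)\ge d(\sigma,G_J)+r+\ell|J|+w-|J|.$$
The total weight of the tidy rankings with $y$ first is thus at most
$$\sum_{J\subseteq[w]}\varphi^{r+\ell|J|+w-|J|}\zeta^{w-|J|}Z_{m-1}=\varphi^r(\varphi^\ell+\varphi\zeta)^wZ_{m-1}.$$
By (11), $q_G(y)\le\rho^w+e^{-cm}$, which is exponentially small in $m$. □

## 7 DISCUSSION

Elkind and Shah showed that admitting cycles makes the most likely winner easy to compute. Our results give a statistical reason to admit them as well. When the truth may be cyclic, discarding cyclic votes raises the worst-case number of votes from at most logarithmic to polynomial for the uncovered set, and to exponential for the eight refinements we considered. Since the lower bounds apply to every rule, no extension of the maximum likelihood approach can avoid this cost.

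Our bounds concern a fixed noise level and the worst possible truth. They also assume that voters reach a ranking by Condorcet's restarting process. Voters who repair their cycles in another way may reveal more.

Two questions remain open. The first is to find the constant in the exponent $1-\Theta(1/L)$ as a function of $\varphi$, and to decide whether the first-to-$k$ rule attains it. The second is to find the exact exponential rates for the six refinements other than the Copeland and Markov sets.
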